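# A Direct Proof of the Complexity Bound for Robust Extreme Multi-label Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust extreme multi-label learning combines a low-rank predictor for correlated labels with a sparse correction for rare ones. The main guarantee for this decomposition, due to Xu, Tao and Xu, bounds its Rademacher complexity by $2(\sqrt{nkL}\,\Theta\Lambda+L^{3/2}\Omega)/n$. This paper proves that bound in three steps, using only the Cauchy–Schwarz and triangle inequalities. The proof also removes the factors $\sqrt k$ and $L^{3/2}$, and the resulting bound is optimal, including its constants. The two estimation bounds published alongside it are shown to be false as stated, and corrected versions are proved.

**CCS Concepts:** Theory of computation → Machine learning theory

**Keywords:** Multi-label Learning; Rademacher Complexity; Column Projection

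## 1. INTRODUCTION

A multi-label predictor assigns several labels to each example, as when an article is tagged with its topics. With very many labels, it is common to restrict the predictor to low rank. Labels attached to only a few examples fit this restriction poorly. Xu, Tao and Xu [9] therefore add to the low-rank weight matrix $W$ a second matrix $H$ whose predictions on the training set are sparse.

Their analysis has three theorems. The first two concern the estimation of $W$ once the sparse part has been subtracted. The third treats the combined model $W+H$ and underlies their claim about generalization, so we regard it as the main theorem. In the notation of Section 3, it states that

$$R_n(\mathcal F)\le 2\,\frac{\sqrt{nkL}\,\Theta\Lambda+L^{3/2}\Omega}{n}.\tag{1}$$

Here we prove (1) by reading the Rademacher sum as a signed sum of predictions. The contribution of $H$ is then at most $\Omega$ by the constraint itself, and the contribution of $W$ is a single inner product. No singular values, trace norms or auxiliary matrices appear. The complete proof is in Section 5.2 and needs only the definitions in Section 3.

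We also settle the other two theorems. Neither can be proved as printed, as the counterexamples in Section 6 show. Section 5.1 proves them with the regularization term corrected. Our Theorems 1–3 are numbered to match those of [9].

## 2. RELATED WORK

The relevant literature divides into complexity bounds for linear classes and error bounds for column sampling.

The only earlier proof of (1) known to us is the original one [9], which is already short. It stacks $L$ copies of a signed sum of feature vectors into a matrix $\widetilde X$. It bounds the $W$ term through the trace norm, returns to the Frobenius norm using the rank, and computes a second moment. It bounds the $H$ term by the trace norm of $\widetilde XH$, converts this to an entrywise norm, and then undoes the stacking. We keep the second moment and omit the stacking and all the norm conversions.

The estimate we use for $W$ is the classical one for norm-bounded linear predictors, found in Bartlett and Mendelson [1] and, for vector outputs, in Maurer [6, Section 4.2]. We claim no novelty for it. Our observation is that this estimate and one triangle inequality give the optimal form of (1). Yu et al. [10] noted earlier that worst-case multi-label bounds need not favor low-rank regularization, and Pinto et al. [7] discuss a similar insensitivity to rank for a Gaussian complexity.

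The divide-and-conquer analysis in [9] follows Mackey et al. [5] and invokes their column projection guarantee, which rests on a theorem about subsampled regression. We use neither result. Our argument combines a truncation with three familiar tools: monotonicity of the trace-norm subdifferential, as used by Koltchinskii et al. [4]; a right inverse of the sampled singular vectors, as in Boutsidis et al. [2]; and the matrix Chernoff inequality, which Tropp [8] applied to row sampling.

## 3. PROBLEM FORMULATION

Let $X\in\mathbb R^{n\times d}$ have the feature vectors $x_1,\dots,x_n$ as rows, and let $Y\in\{-1,1\}^{n\times L}$ be the label matrix. The model predicts $Y$ by $X(W+H)$, where $W,H\in\mathbb R^{d\times L}$. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and trace norms, $\|\cdot\|_2$ for the Euclidean or operator norm, and $\|\cdot\|_1$ for the sum of the absolute values of the entries.

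For $k\ge1$, the class in [9, Theorem 3] is

$$\mathcal F=\{(W,H):\ \operatorname{rank}(W)\le k,\ \ \|W\|_F\le\Theta,\ \ \|XH\|_1\le\Omega\}.$$

As in [9], the last constraint refers to the sample. The degenerate case $k=0$ is covered by taking $\Theta=0$.

Let the examples be i.i.d., let $\xi\in\{-1,1\}^n$ be uniform and independent of them, and let $\mathbf 1\in\mathbb R^L$ be the all-ones vector. Writing $w_j,h_j$ for the columns of $W,H$, the complexity defined in [9] is

$$R_n(\mathcal F)=\frac2n\,\mathbb E\sup_{\mathcal F}\sum_{i=1}^n\xi_i\sum_{j=1}^Lx_i(w_j+h_j)=\frac2n\,\mathbb E\sup_{\mathcal F}\ \xi^TX(W+H)\mathbf 1.\tag{2}$$

Since $\mathcal F=-\mathcal F$, an absolute value inside the supremum would change nothing.

## 4. OPTIMIZATION

This section recalls the two estimators analyzed in [9]. They play no part in the proof of (1).

### 4.1 Basic Optimization Method

Fix $X$, $Y$, a sparse component $Y_S$ and a true weight matrix $W_0$. Put

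$$\widetilde Y=Y-Y_S,\qquad \Sigma=X^TX,\qquad E=X^T\widetilde Y-\Sigma W_0,$$

and assume $\Sigma\succeq\sigma I$ with $\sigma>0$. For $\lambda\ge0$, the basic estimator is

$$\widehat W=\arg\min_W\ \|\widetilde Y-XW\|_F^2+\lambda\|W\|_*.\tag{3}$$

Its optimality condition is

$$\Sigma(\widehat W-W_0)=E-\tfrac\lambda2G,\tag{4}$$

where $G$ is a subgradient of the trace norm at $\widehat W$. In particular, $\|G\|_2\le1$.

### 4.2 Divide-and-Conquer Optimization

**Divide Step.** Let $L=tm$. Split the labels uniformly at random into sets $S_1,\dots,S_t$ of size $m$, and solve (3) on each set. Let $M\in\mathbb R^{d\times L}$ collect the solutions in the original column order. A subscript $S$ selects the columns in $S$.

**Conquer Step.** Output $\widehat W^{proj}=PM$, where $P$ is the orthogonal projection onto the column space of $M_{S_1}$.

## 5. THEORETICAL ANALYSIS

We first correct the two estimation bounds and then prove the main theorem. The two subsections are independent.

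### 5.1 Estimation Error

Theorem 1 of [9] asserts that

$$\|\widehat W-W_0\|_F\le\frac1\sigma\big(2\|E\|_*-\lambda\big).\tag{5}$$

Theorem 2 of [9] assumes (5) on every block, that $W_0$ has rank $k$ and coherence $\mu$, and that $m\ge ck\mu\log(L)\log(1/\delta)/\epsilon^2$ for a fixed constant $c$. It asserts that, with probability at least $1-\delta$,

$$\|W_0-\widehat W^{proj}\|_F\le\frac{2+\epsilon}\sigma\sum_{i=1}^t\big(2\|E_{S_i}\|_*-\lambda\big).\tag{6}$$

Both become true when $-\lambda$ is replaced by $+\lambda\sqrt k$. The next two theorems prove somewhat more.

**THEOREM 1.** *If $\operatorname{rank}(W_0)\le k$, then*

$$\|\widehat W-W_0\|_F\le\frac1\sigma\Big(\|E\|_F+\frac\lambda2\sqrt k\Big).$$

PROOF. Let $\Delta=\widehat W-W_0$, and let $W_0=UDV^T$ be a compact singular value decomposition. The matrix $G_0=UV^T$ is a subgradient of the trace norm at $W_0$, and $\|G_0\|_F\le\sqrt k$. Convexity gives $\langle G-G_0,\Delta\rangle\ge0$. By (4),

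$$\sigma\|\Delta\|_F^2\le\langle\Sigma\Delta,\Delta\rangle\le\langle E-\tfrac\lambda2G_0,\Delta\rangle\le\big(\|E\|_F+\tfrac\lambda2\sqrt k\big)\|\Delta\|_F.\qquad\square$$

For the second estimator, the matrix $M$ depends on the random partition, so a sampling guarantee for a fixed matrix does not apply to it. We sample from the fixed matrices $V$ and $E$ instead. Only one part of the coherence assumption is needed. We state it as in [5], since the definition in [9] prints $d$ for the number $L$ of rows of $V$.

**DEFINITION 1.** *A rank-$k$ matrix $W_0=UDV^T$ has column coherence at most $\mu$ if every row $v_j^T$ of $V\in\mathbb R^{L\times k}$ satisfies $\|v_j\|_2^2\le\mu k/L$.*

**LEMMA 1** (Matrix Chernoff [8, Theorem 2.2]). *Let $A_1,\dots,A_L$ be positive semidefinite $p\times p$ matrices with $\|A_j\|_2\le b$, where $b>0$. Let $Z=\sum_{j\in S}A_j$ for a uniform $m$-element subset $S$. For $a>0$,*

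$$\mathbb EZ\succeq aI\ \Longrightarrow\ \Pr\{\lambda_{\min}(Z)\le2a/3\}\le p\,e^{-a/(18b)},$$

$$\mathbb EZ\preceq aI\ \Longrightarrow\ \Pr\{\lambda_{\max}(Z)\ge2a\}\le p\,e^{-a/(3b)}.$$

In [8], the tail bound at level $z$ is $p\exp\big((z-\nu-z\log(z/\nu))/b\big)$, where $\nu$ is the corresponding extreme eigenvalue of $\mathbb EZ$. This increases as $\nu$ moves toward $z$, so $\nu$ may be replaced by $a$, which gives the form above.

**THEOREM 2.** *Let $W_0$ have rank $k\ge1$ and column coherence at most $\mu$, and let $m\ge24\mu k\log((k+1)/\delta)$. With probability at least $1-\delta$ over the partition,*

$$\|W_0-\widehat W^{proj}\|_F\le\sqrt5\,\beta,\qquad\text{where }\ \beta=\frac1\sigma\Big(\|E\|_F+\frac\lambda2\sqrt{tk}\Big).$$

PROOF. Let $J$ be the set of indices $j$ whose column of $E$ satisfies $\|E_j\|_2^2\le4\mu k\|E\|_F^2/L$. At most $L/(4\mu k)$ indices lie outside $J$. Since $\sum_jv_jv_j^T=I$, coherence gives $\sum_{j\in J}v_jv_j^T\succeq\frac34I$.

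Put $Q=S_1\cap J$, and let $B$ be the matrix with columns $v_j$, $j\in Q$. Apply Lemma 1 to the matrices $v_jv_j^T1_{j\in J}$ with $a=3/(4t)$ and $b=\mu k/L$. Unless $E=0$, apply it also to the scalars $\|E_j\|_2^21_{j\in J}$ with $a=\|E\|_F^2/t$ and $b=4\mu k\|E\|_F^2/L$. This yields

$$BB^T\succeq\frac1{2t}I,\qquad\|E_Q\|_F^2\le\frac2t\|E\|_F^2,$$

except with probability at most $ke^{-m/(24\mu k)}+e^{-m/(12\mu k)}\le\delta$.

When these two inequalities hold, $C=B^T(BB^T)^{-1}V^T$ satisfies

$$(W_0)_QC=W_0,\qquad\|C\|_2\le\sqrt{2t},\qquad\|C\|_F\le\sqrt{2tk}.$$

Restricting (4) for the first block to $Q$ gives $(M-W_0)_Q=\Sigma^{-1}(E_Q-\frac\lambda2G_Q)$ with $\|G_Q\|_2\le1$. Because $(I-P)M_Q=0$,

$$\|(I-P)W_0\|_F\le\|(M-W_0)_QC\|_F\le\frac1\sigma\Big(\|E_Q\|_F\|C\|_2+\frac\lambda2\|C\|_F\Big)\le2\beta.$$

Theorem 1 on each block and the triangle inequality in $\mathbb R^t$ give $\|M-W_0\|_F\le\beta$. Hence

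$$\|W_0-PM\|_F^2=\|(I-P)W_0\|_F^2+\|P(W_0-M)\|_F^2\le5\beta^2.\qquad\square$$

Since $\|E\|_F\le\sum_i\|E_{S_i}\|_*$ and $\sqrt t\le t$, Theorem 2 implies the corrected (6), with $\sqrt5/2$ in place of $2+\epsilon$. For $L\ge2$, $\delta\le1/2$ and $\epsilon\le1$, its condition on $m$ follows from that of [9] with $c=104$.

### 5.2 Generalization Error

We now prove the main theorem under the hypotheses of [9].

**THEOREM 3.** *If every feature vector satisfies $\|x\|_2\le\Lambda$, then*

$$R_n(\mathcal F)\le2\,\frac{\sqrt{nL}\,\Theta\Lambda+\Omega}{n}.\tag{7}$$

*Since $k,L\ge1$, the bound (1) follows.*

PROOF. Fix $X$, and let $(W,H)\in\mathcal F$. The number $\xi^TXH\mathbf 1$ is a signed sum of the entries of $XH$, so

$$\xi^TXH\mathbf 1\le\|XH\|_1\le\Omega.$$

By Cauchy–Schwarz,

$$\xi^TXW\mathbf 1\le\|X^T\xi\|_2\,\|W\|_F\,\|\mathbf 1\|_2\le\sqrt L\,\Theta\,\|X^T\xi\|_2.$$

The signs are uncorrelated, so

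$$\big(\mathbb E_\xi\|X^T\xi\|_2\big)^2\le\mathbb E_\xi\|X^T\xi\|_2^2=\sum_{i=1}^n\|x_i\|_2^2\le n\Lambda^2.$$

Substituting these three bounds in (2) gives (7). $\square$

The proof holds for each sample separately and never uses the rank. Indeed, (2) depends on $W$ only through $W\mathbf 1$. Replacing $W$ by $W\mathbf 1\mathbf 1^T/L$ preserves that vector, does not increase the Frobenius norm, and leaves rank at most one. Thus $R_n(\mathcal F)$ is exactly the same for every $k\ge1$. For fixed $\Theta$ and $\Omega$, the factor $\sqrt k$ in (1) is therefore not evidence that lower rank improves generalization.

## 6. EXAMPLES

In this section, we show that (7) is optimal and that (5) and (6) fail. The counterexamples use deterministic noise, which is admissible because [9] imposes no distribution on it.

### 6.1 Sharpness of the Complexity Bound

Let $x$ be uniform on $d$ orthogonal vectors of length $\Lambda>0$. With probability at least $1-n^2/(2d)$, the $n$ examples are distinct, and then $XX^T=\Lambda^2I$. In that case choose

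$$W=\frac{\Theta}{\Lambda\sqrt{nL}}X^T\xi\mathbf 1^T,\qquad H=\frac{\Omega}{\Lambda^2nL}X^T\xi\mathbf 1^T.$$

Then $\operatorname{rank}(W)\le1$, $\|W\|_F=\Theta$, $\|XH\|_1=\Omega$, and

$$\xi^TX(W+H)\mathbf 1=\sqrt{nL}\,\Theta\Lambda+\Omega.$$

The supremum in (2) is nonnegative on all other samples, so $R_n(\mathcal F)$ tends to the right side of (7) as $d\to\infty$. No smaller bound in terms of $n,k,L,\Theta,\Lambda,\Omega$ is possible.

### 6.2 The Basic Estimator

Take $n=d=L=1$, $X=Y=1$, $Y_S=0$, $W_0=2$ and $\lambda=\sigma=1$. Then $E=-1$ and $\widehat W=1/2$. The error is $3/2$, while (5) allows only $1$. Theorem 1 holds with equality.

The faulty step is inequality (21) of [9]. It bounds $\|W_0\|_*-\|W_0+\Delta\|_*$ by $-\|\Delta\|_*$, whereas the triangle inequality gives $+\|\Delta\|_*$.

### 6.3 The Divide-and-Conquer Estimator

The bound (6) can fail even when (5) holds on every block of every partition. Fix $c>0$ and $\epsilon\in(0,1]$. Put $t=196m$, $L=tm$ and $\delta=1/(2t)$, with $m\ge2$ so large that $m\ge c\log(L)\log(1/\delta)/\epsilon^2$. Define

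$$u=\tfrac1{\sqrt2}(1,1)^T,\quad u'=\tfrac1{\sqrt2}(1,-1)^T,\quad v=\tfrac1{\sqrt m}(1,\dots,1)^T\in\mathbb R^m,\quad s=\sqrt{2m}.$$

Let $X=I_2$, let $Y$ be all ones, and take $W_0=Y/2$ and $\lambda=s$. Thus $k=\mu=\sigma=1$. Let $Y_S$ have a single nonzero column, $-\gamma u'$. All asymptotics below are for $\gamma\downarrow0$ with $m$ fixed. Since $X=I_2$, the estimator (3) lowers each singular value by $s/2$, stopping at zero [3].

A block without the exceptional column has data $suv^T$. Its estimate $\frac s2uv^T$ is exact, and both sides of (5) vanish.

The remaining block has data $N=suv^T+\gamma u'e^T$ for a coordinate vector $e$. In the basis $u,u'$,

$$NN^T=\begin{pmatrix}s^2&s\gamma/\sqrt m\\ s\gamma/\sqrt m&\gamma^2\end{pmatrix}.$$

So $N$ has singular values $s+O(\gamma^2)$ and $O(\gamma)$. Its leading left singular vector is

$$q=u+\frac{\gamma}{s\sqrt m}u'+O(\gamma^2),$$

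and its leading right singular vector is $v+O(\gamma^2)$. The block estimate therefore has column space spanned by $q$, and its error is $\gamma/(2\sqrt m)+O(\gamma^2)$.

This block of $E$ is $\frac s2uv^T+\gamma u'e^T$, whose trace norm is at most $s/2+\gamma$. Let $v'$ be the unit vector along $e-v/\sqrt m$. Pairing with $uv^T+u'v'^T$, which has operator norm one, shows that the trace norm is at least $s/2+\gamma\sqrt{1-1/m}$. The right side of (5) thus lies between $\gamma$ and $2\gamma$. For small $\gamma$, (5) holds on every block, and the right side of (6) is at most $6\gamma$.

With probability $1/t>\delta$, however, the exceptional column falls in $S_1$. Then $P=qq^T$, and

$$\|W_0-\widehat W^{proj}\|_F\ge\|(I-P)W_0\|_F=\frac{s\sqrt t}2\|(I-P)u\|_2=\frac\gamma2\sqrt{\frac tm}+O(\gamma^2)=7\gamma+O(\gamma^2).$$

This contradicts (6) for small $\gamma$.

## 7. CONCLUSION

The complexity bound for robust extreme multi-label learning follows from the classical estimate for linear predictors and one triangle inequality. Omitting the trace-norm conversions both simplifies the proof and makes the bound optimal. The two accompanying estimation bounds are false as printed, but hold once their regularization term is corrected.

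## References

[1] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

[2] C. Boutsidis, M. W. Mahoney, and P. Drineas. An improved approximation algorithm for the column subset selection problem. In *SODA*, 2009. arXiv:0812.4293.

[3] J.-F. Cai, E. J. Candès, and Z. Shen. A singular value thresholding algorithm for matrix completion. *SIAM Journal on Optimization*, 20(4):1956–1982, 2010.

[4] V. Koltchinskii, K. Lounici, and A. B. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Annals of Statistics*, 39(5):2302–2329, 2011.

[5] L. Mackey, A. Talwalkar, and M. I. Jordan. Distributed matrix completion and robust factorization. *Journal of Machine Learning Research*, 16:913–960, 2015. arXiv:1107.0789.

[6] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016. arXiv:1605.00251.

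[7] A. Pinto, A. Rangamani, and T. Poggio. On generalization bounds for neural networks with low rank layers. arXiv:2411.13733, 2024.

[8] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Advances in Adaptive Data Analysis*, 3:115–126, 2011. arXiv:1011.1595.

[9] C. Xu, D. Tao, and C. Xu. Robust extreme multi-label learning. In *KDD*, 2016.

[10] H.-F. Yu, P. Jain, P. Kar, and I. S. Dhillon. Large-scale multi-label learning with missing labels. In *ICML*, 2014. arXiv:1307.5101.
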